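# DETERMINANT MAXIMIZATION WITHOUT THE SKELETON: A SHARP OVERCOMPLETENESS THRESHOLD FOR POLYTOPIC MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polytopic matrix factorization (PMF) estimates latent vectors in a known polytope by maximizing the determinant of their correlation matrix (Det-Max). Its recent extension to $M<r$, with $M$ measurements and $r$ components, uses a face-span skeleton twice: as a model for the data and as a combinatorial constraint on the estimate. We ask whether the second use is needed. For the $\ell_1$ ball and its nonnegative part, with random sparse sources and Gaussian mixing, the answer changes sharply at
$$M_{\rm c}=\frac{r\log\kappa}{\log r},\qquad \kappa=\frac1{\mathbb E\|s\|_2^2}.$$
Above this threshold, the original Det-Max program, given neither the skeleton nor the sparsity, recovers the sources with vanishing relative error. If the samples lie on faces, every global maximizer recovers both factors exactly. Below the threshold, every global maximizer stays away from the truth, whatever the mixing matrix. Det-Max alone therefore tolerates an unbounded overcompleteness, asymptotic to $\log r/\log\kappa$. For uniform samples on the skeleton of the cube, it fails at every fixed overcompleteness above one.

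## 1 INTRODUCTION

PMF models observations as $Y=H_gS_g$, where $H_g\in\mathbb R^{M\times r}$ is unknown and the $N$ columns of $S_g$ lie in a known polytope $\mathcal P$. When $H_g$ has full column rank and the samples are sufficiently scattered, Det-Max identifies both factors up to a symmetry of $\mathcal P$ (Tatli & Erdogan, 2021). Anonymous (2027) extends this guarantee to $M<r$ by placing the true samples on a face-span skeleton of $\mathcal P$ and requiring every candidate to lie on it too.

These two requirements differ in kind. The first describes the data. The second changes the estimator: it needs the face dimension and replaces a convex source domain by a union of many cells. In the neural implementation for nonnegative sparse codes, it also needs a separate circuit to count active units. It is natural to ask what the original Det-Max program returns when only the data lie on the skeleton.

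The main obstacle is that competitors are then no longer linear images of the truth. For example, a competitor can store the observations at small amplitude in $M$ coordinates, and fill the other $r-M$ coordinates with spikes unrelated to the data. On the $\ell_1$ ball, each spike coordinate multiplies the determinant by about $\kappa$, and each storage coordinate divides it by about $r$. This competitor wins when $M\log r<r\log\kappa$.

We prove that this construction locates the threshold. With slightly more measurements, every factorization whose determinant reaches that of the truth is close to the truth. For samples on faces, it equals the truth up to symmetry.

### 1.1 Related Work

Determinant criteria are understood in the full-column-rank case for general polytopes (Tatli & Erdogan, 2021) and for nonnegative factors (Fu et al., 2018; Vu Thanh & Gillis, 2026). The closest work is Anonymous (2027), whose guarantee holds from $M\ge2p$ for $p$-sparse sources but concerns skeleton-constrained candidates. Its cell-matching argument, like that of Hillar & Sommer (2015), needs candidates in finitely many low-dimensional subspaces.

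Sun & Huang (2025) identify overcomplete dictionaries without a hard sparsity constraint, using a different objective that combines rowwise $\ell_1$ penalties with dictionary volume. We know of no earlier global recovery guarantee or threshold for the original Det-Max program with $M<r$.

Our probabilistic step follows the method of Gluskin (1981), a union bound over discretized coefficient matrices; see also Tikhomirov (2019). We discretize by Maurey's empirical method (Pisier, 1981), and use estimates of Szarek (1991), Kashin (1977), and Garnaev & Gluskin (1984). The final splitting of a perturbation on and off the support is familiar from local $\ell_1$ identifiability (Gribonval & Schnass, 2010).

### 1.2 Contributions

- **A sharp measurement threshold.** For both sparse canonical polytopes, we determine when Det-Max recovers the sources without the skeleton constraint, including the leading constant.
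- **Exact recovery with unknown face dimension.** For samples on faces, all global maximizers recover both factors exactly. The same holds if the face dimension is overestimated.
- **Sparse versus antisparse sources.** For uniform samples on the cube skeleton, no fixed overcompleteness above one is tolerated.

## 2 BACKGROUND ON POLYTOPIC MATRIX FACTORIZATION

### 2.1 Determinant Maximization

With $R_S=SS^\top/N$, the original Det-Max program is
$$\max_{H,S}\ \det R_S\quad\text{subject to}\quad Y=HS,\qquad S_{:,k}\in\mathcal P\ \text{ for all }k. \tag{1}$$
We study $\mathcal B_1^r=\{s:\|s\|_1\le1\}$ and $\mathcal B_{1,+}^r=\mathcal B_1^r\cap\mathbb R_+^r$. Their linear automorphism groups $\mathcal A_{\mathcal P}$ are the signed permutations $\mathrm{SP}(r)$ and the permutations, respectively.

### 2.2 Face-Span Skeletons

The skeleton $\mathrm{Skel}_{p-1}(\mathcal P)$ is the union of the cells $\mathcal P\cap\operatorname{span}F$ over all $(p-1)$-dimensional faces $F$. For our two polytopes it consists of the $p$-sparse points of $\mathcal P$. Anonymous (2027) replaces $\mathcal P$ by this set in (1). We keep $\mathcal P$.

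**Notation.** For a matrix $A$, we write $A_j$ for row $j$, $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the singular values, $\|A\|$ for the operator norm, $\|A\|_*$ for the nuclear norm, and $|A|_1=\sum_{j,i}|A_{ji}|$. "With high probability" means with probability tending to one as $r\to\infty$.

## 3 UNDERDETERMINED PMF WITHOUT THE SKELETON CONSTRAINT

### 3.1 Data Model

Fix $p\ge1$ and a probability law $\nu$ on $\{x\in(0,1]^p:\|x\|_1\le1\}$. The columns of $S_g$ are independent copies of
$$s=\sum_{l=1}^p\xi_lx_le_{i_l}. \tag{2}$$
Here $x\sim\nu$, and $(i_1,\dots,i_p)$ is a uniform tuple of distinct indices. The $\xi_l$ are uniform signs for $\mathcal B_1^r$ and equal one for $\mathcal B_{1,+}^r$. All these choices are independent. Put
$$\kappa=1/\mathbb E\|x\|_2^2,\qquad M_{\rm c}=r\log\kappa/\log r.$$
We call $H_g$ *Gaussian* if its entries are independent $\mathcal N(0,1/r)$ variables.

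### 3.2 Competitive Factorizations and Recovery Error

A feasible pair of (1) is *competitive* if $\det R_S\ge\det R_{S_g}$. When $S_g$ has full row rank, the competitive source matrices form a nonempty compact set, so global maximizers exist. We measure recovery by
$$\operatorname{err}(S)=\min_{Q\in\mathcal A_{\mathcal P}}\frac{\|S-QS_g\|_F}{\|S_g\|_F}.$$

### 3.3 Conditions for Recovery

**Assumption 3.1 (Amplitudes).** *We have $\kappa>1$. For some $\beta>0$ and all sufficiently small $u>0$, $\nu(\|x\|_1\ge1-u)\ge u^\beta$.*

**Assumption 3.2 (Sample size).** *$N\ge r^3$.*

The condition $\kappa>1$ excludes only data consisting entirely of vertices. The tail condition places some samples near the boundary $\|s\|_1=1$, which fixes the scale.

### 3.4 Identifiability

We decompose each candidate source into a linear function of the true source and a residual in $\ker H$. The first result shows that the residuals can occupy many directions only if $H$ has many large singular values.

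**Lemma 3.1 (Kernels of bounded factorizations).** *Fix $C_0\ge1$ and $0<\gamma\le1/100$, and put $h=\lceil r^{1-\gamma}\rceil$. Let $H_g$ be Gaussian with $M=o(r)$. With high probability, the following holds for every factorization $H_g=HB$ in which the columns of $B\in\mathbb R^{r\times r}$ have $\ell_1$ norm at most $C_0$.*

*If exactly $n\le M-2h$ singular values of $H$ exceed $r^{1/2-10\gamma}$, then $\ker H\cap C_0\mathcal B_1^r$ lies within Euclidean distance $r^{-\gamma}$ of a subspace of dimension less than $8(n+h)$.*

Each such singular value costs a power of $r$ in the determinant. Comparing this cost with the possible gain gives the following structure.

**Theorem 3.2 (Near-permutation ambiguity).** *Assume Assumptions 3.1 and 3.2 and fix $\epsilon>0$. Let $H_g$ be Gaussian with $M=\lceil(1+\epsilon)M_{\rm c}\rceil$. There is $c>0$ such that, with high probability, every competitive pair admits an invertible $B$ and a $Q\in\mathrm{SP}(r)$ with*
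$$H=H_gB^{-1},\qquad |B-Q|_1\le r^{1-c},\qquad \|w\|_\infty\le r^{-c}\|w\|_1\ \text{ for all }w\in\ker H. \tag{3}$$

Thus a displacement along $\ker H$ uses $\ell_1$ budget while adding almost no variance. This leads to the main result.

**Theorem 3.3 (Det-Max threshold).** *Let $\mathcal P\in\{\mathcal B_1^r,\mathcal B_{1,+}^r\}$, assume Assumptions 3.1 and 3.2, and fix $\epsilon\in(0,1)$. There is $c>0$ such that each of the following holds with high probability.*

*(a) If $M\ge(1+\epsilon)M_{\rm c}$ and $H_g$ is Gaussian, every competitive pair satisfies $\operatorname{err}(S)\le r^{-c}$.*

*(b) If in addition $\|x\|_1=1$ almost surely, every competitive pair, and hence every global maximizer of (1), satisfies*
$$H=H_gQ^{-1},\qquad S=QS_g\qquad\text{for some }Q\in\mathcal A_{\mathcal P}.$$

*(c) If $1\le M\le(1-\epsilon)M_{\rm c}$, then for every $H_g$, every global maximizer of (1) satisfies $\operatorname{err}(S)\ge c$.*

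Parts (a) and (b) cover all competitive pairs. They therefore also apply to maximizers over any source domain between $\mathrm{Skel}_{p-1}(\mathcal P)$ and $\mathcal P$, including every skeleton of larger face dimension. Proofs are in Appendix A.

## 4 CANONICAL MODELS AND RESIDUAL ERRORS

The threshold depends on the source law only through $\kappa$.

| Source law | $\kappa$ | Guarantee above the threshold |
|---|---|---|
| Barycenters of $(p-1)$-faces, $p\ge2$ | $p$ | exact |
| Uniform on $(p-1)$-faces, $p\ge2$ | $(p+1)/2$ | exact |
| Uniform on face-span cells | $(p+1)(p+2)/(2p)$ | error at most $r^{-c}$ |

For $\mathcal B_{1,+}^r$, the faces meant are those avoiding the origin.

For $\mathcal B_1^r$ and $M<r$, the boundary hypothesis in (b) is necessary. Suppose one sample has $\|s\|_1<1$ and the others span $\mathbb R^r$. The determinant is a strictly convex function of that sample, which can move both ways along $\ker H_g$. So the truth is not a maximizer.

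On the cube, such movements are large enough to prevent even approximate recovery.

**Proposition 4.1 (The cube needs the constraint).** *Fix $p$ and $\epsilon>0$. Let $\mathcal P=[-1,1]^r$, and draw $N\ge r^3$ independent samples, each uniform on a uniformly chosen cell of $\mathrm{Skel}_{p-1}(\mathcal P)$. There is $c>0$ such that, with high probability, for every $H_g$ with $M\le(1-\epsilon)r$, every global maximizer of (1) has $\operatorname{err}(S)\ge c$.*

The proof is in Appendix B.

## 5 CONCLUSIONS AND LIMITATIONS

For the sparse canonical polytopes, Det-Max finds the skeleton by itself up to overcompleteness $r/M\sim\log r/\log\kappa$. Beyond that ratio, coordinates unrelated to the data can increase the objective, and the skeleton constraint serves to exclude them.

**Limitations.** The threshold is a property of the Det-Max criterion; other estimators need fewer measurements. The results are asymptotic, keep $p$ fixed, and concern noiseless global optima rather than solver convergence. The sample size $r^3$ is not optimized. Part (a) bounds the source error only. General polytopes, and cube samples confined to faces, are not treated.

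## A PROOF OF THE THRESHOLD THEOREM

**Proof overview.**

1. **Extract a linear part.** Regression on the signs of near-boundary samples gives a factorization $H_g=HB$ with $\|B\|_*\le r+o(r)$.
2. **Control the residual.** Lemma 3.1 and the determinant show that the residual has small nuclear norm.
3. **Reduce to a permutation.** Near equality in the bound on $\|B\|_*$ gives Theorem 3.2.
4. **Remove the remaining error.** For samples on faces, any residual loses more through the $\ell_1$ constraint than it gains in determinant.

### A.1 Preliminary Work

Fix $\gamma\in(0,1/100]$ with
$$\gamma\beta\le1/4,\qquad(1-20\gamma)(1+\epsilon)>1,$$
and put $h=\lceil r^{1-\gamma}\rceil$. Throughout, $r$ is large, constants depend only on the fixed parameters, and estimates are uniform over candidates. A nonnegative quantity is *negligible* if it is $O(r^{1-c})$ for some constant $c>0$. If $z$ is negligible, so is $\sqrt{rz}$.

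We regard the true source $s$, its support $T$, and $\sigma=\operatorname{sign}(s)$ as functions of the sample index. Write $\langle\cdot\rangle$ for the average over all samples, and $\langle\cdot\rangle_\circ$ for the average over the *shell* $\{\|s\|_1\ge1-r^{-\gamma}\}$. In part (b) these averages coincide. Define
$$\Gamma=\kappa r\langle ss^\top\rangle,\qquad X=r\langle s\sigma^\top\rangle_\circ.$$

**Lemma A.1 (Regular samples).** *With high probability:*

*(i) Under both averages, the event $i\in T$ has frequency at most $2p/r$, and the event $\{i,l\}\subseteq T$ has frequency at most $2p^2/r^2$, for all $i\ne l$.*

*(ii) $\Gamma\succeq(1-O(r^{-1/3}))I$ and $\|\Gamma-I\|_F=O(1)$. All rows and columns of $\Gamma^{-1}$ and $X^{-1}$ have $\ell_1$ norm at most $3$. Each row of $X^{-1}-I$ has Euclidean norm $O(r^{-\gamma})$.*

*(iii) If $\|x\|_1=1$ almost surely, there are sample weights $\omega\in[1/2,2]$ with $\langle\omega\rangle=1$ and $r\langle\omega|s_i|\rangle=1$ for all $i$.*

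*Proof.* With high probability the shell contains at least $r^{11/4}/2$ samples. Given their indices, these are independent samples of (2) with $\nu$ conditioned on the shell. Chernoff's bound gives (i).

Let $G=\kappa r\langle|s||s|^\top\rangle$, with entrywise absolute values. Each entry of $\Gamma$, $X$ and $G$ is $r$ times an average of bounded variables. Their variance is $O(1/r)$ on the diagonal and $O(1/r^2)$ off it. By Bernstein's inequality and a union bound, the entries deviate from their means by $O(r^{-5/6})$ and $O(r^{-4/3})$, respectively.

The diagonal means equal $1$ for $\Gamma$ and $G$, and lie in $[1-r^{-\gamma},1]$ for $X$. Each matrix has a common off-diagonal mean in $[0,(p-1)/(r-1)]$. Hence each has the form
$$I+b\mathbf 1\mathbf 1^\top/r+E,\qquad0\le b\le p.$$
The rows and columns of $E$ have $\ell_1$ norm $O(r^{-1/3})$ for $\Gamma$ and $G$, and $O(r^{-\gamma})$ for $X$. The entrywise bounds also give $\|\Gamma-I\|_F=O(1)$.

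The inverse of $I+b\mathbf 1\mathbf 1^\top/r$ is $I-\frac b{1+b}\mathbf 1\mathbf 1^\top/r$, whose rows and columns have $\ell_1$ norm at most $2$. A Neumann series and the identity $X^{-1}-I=-X^{-1}(X-I)$ complete (ii).

For (iii), Bernstein's inequality gives $r\langle|s_i|\rangle=1+O(r^{-5/6})$. So $\theta=\kappa G^{-1}(\mathbf 1-r\langle|s|\rangle)$ has Euclidean norm $O(r^{-1/3})$. The weights $\omega=1+\theta^\top|s|$ lie in $[1/2,2]$ and satisfy $r\langle\omega|s|\rangle=\mathbf 1$. Summing coordinates gives $\langle\omega\rangle=1$. □

**The linear part.** Work on the event of Lemma A.1. For a vector-valued function $f$ of the sample index, set
$$\mathsf B[f]=r\langle f\sigma^\top\rangle_\circ X^{-1}.$$
For every matrix $A$, and since $\|\sigma\|_1=p$,
$$\mathsf B[As]=A,\qquad\|\mathsf B[f]_j\|_1\le3p\,r\langle|f_j|\rangle_\circ. \tag{4}$$
Let $(H,S)$ be feasible, with source columns $\phi$. Define
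$$B^\circ=r\langle\phi\sigma^\top\rangle_\circ,\qquad B=B^\circ X^{-1}=\mathsf B[\phi],\qquad w=\phi-Bs.$$
The columns of $B^\circ$ have $\ell_1$ norm at most $2p$. Applying $\mathsf B$ to $H\phi=H_gs$, we obtain
$$HB=H_g,\qquad Hw=0,\qquad\|Be_i\|_1\le6p,\qquad\|w\|_1\le7p. \tag{5}$$
Put
$$\rho_j=r\langle|\phi_j|\rangle_\circ,\qquad a_j=\|B^\circ_j\|_\infty,\qquad d_j=\rho_j-a_j.$$
Then $d_j\ge0$, $\|B_j^\circ\|_1\le p\rho_j$, and $\sum_j\rho_j\le r$. In particular $\sum_j\sqrt{\rho_j}\le r$.

**Lemma A.2 (Row bound).** *For every feasible pair,*
$$\|B_j^\circ\|_2^2\le\rho_j\big(a_j+C\sqrt{\rho_j/r}\big),\qquad\sum_j\|B_j-B_j^\circ\|_2=O(h), \tag{6}$$
$$\|B\|_*\le r-\tfrac12\sum_jd_j+O(h). \tag{7}$$

*Proof.* Let $b$ be row $j$ of $B^\circ$. Let $\tau$ be the second largest of the $|b_i|$ with $i\in T$, taking $\tau=0$ if $p=1$. Then $|b\sigma|\le a_j+p\tau$. Since $\tau^2\le\sum_{i\ne l\in T}|b_ib_l|$, Lemma A.1(i) gives $\langle\tau^2\rangle_\circ\le2p^4\rho_j^2/r^2$. Also $\langle\phi_j^2\rangle_\circ\le\rho_j/r$, because $|\phi_j|\le1$. By Cauchy–Schwarz,
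$$\|b\|_2^2=r\langle\phi_j\,b\sigma\rangle_\circ\le\rho_ja_j+C\rho_j\sqrt{\rho_j/r}.$$
Next, $B_j-B_j^\circ=b(X^{-1}-I)$ has norm $O(\rho_jr^{-\gamma})$. This proves (6).

The arithmetic–geometric mean inequality gives $\|b\|_2\le\rho_j-d_j/2+C\sqrt{\rho_j/r}$. Sum over $j$ and use $\|B\|_*\le\sum_j\|B_j\|_2$ to obtain (7). □

**Gaussian estimates.** For $M=o(r)$, we have $\|H_g\|\le2$ with high probability. We also use two published results, in which the constants are absolute.

- **(G1)** (Kashin, 1977; Garnaev & Gluskin, 1984.) With probability tending to one as $M\to\infty$, every $y\in\ker H_g$ satisfies $\|y\|_2\le C\sqrt{\log(er/M)/M}\,\|y\|_1$.
- **(G2)** (Szarek, 1991.) If $G$ is $q\times q$ with independent standard normal entries and $1\le d\le q/2$, then $\lambda_{q-d}(G)\ge c_1d/\sqrt q$ with probability at least $1-Ce^{-c_2d^2}$.

### A.2 Proof of the Bounded-Factorization Lemma

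*Proof of Lemma 3.1.* Suppose that a factorization violates the conclusion. Put $\ell=n+h$ and $m=8\ell\le r$.

**Independent kernel vectors.** Greedily choose $m$ vectors in $\ker H\cap C_0\mathcal B_1^r$, each at distance more than $r^{-\gamma}$ from the span of its predecessors. Let $Z$ have these columns. Its singular values have product at least $r^{-\gamma m}$ and sum of squares at most $C_0^2m$. The largest $m/2$ thus have product at most $(2C_0^2)^{m/4}$, so
$$\lambda_{4\ell}(Z)\ge r^{-2\gamma}/(\sqrt2C_0). \tag{8}$$

**Discretization.** By the singular value decomposition, $H=H'+H''$ with $\|H'\|\le r^{1/2-10\gamma}$ and $\operatorname{rank}H''=n$.

Each column of $[B,Z]$ is the mean of a random vector in $\{0,\pm C_0e_1,\dots,\pm C_0e_r\}$. Replace it by the average of $n_0=\lceil r^{1-10\gamma}\rceil$ independent copies. Call the result $[\tilde B,\tilde Z]=[B,Z]+D$. For any fixed $A$,
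$$\mathbb E\|AD\|_F^2\le2rC_0^2\|A\|^2/n_0.$$
Hence some realization satisfies
$$\|D\|_F^2=O(r^{10\gamma}),\qquad\|H'D\|_F^2=O(r^{1-10\gamma}). \tag{9}$$
The pair $(n,[\tilde B,\tilde Z])$ belongs to a deterministic set of size at most
$$r(2r+1)^{2rn_0}=\exp\big(O(r^{2-10\gamma}\log r)\big).$$

**A subspace on which $H_g$ nearly loses rank.** By (9), $\lambda_{\ell+1}(D)\le\|D\|_F/\sqrt\ell=o(r^{-2\gamma})$. Weyl's inequality and (8) give $\lambda_{3\ell}(\tilde Z)\ge cr^{-2\gamma}$. Since $\|\tilde B\|_F^2\le C_0^2r$, we also have $\lambda_{\ell+1}(\tilde B)\le C_0r^{\gamma/2}$.

Consider the pairs $(y,z)\in\mathbb R^r\times\mathbb R^m$ such that:

- $\tilde By+\tilde Zz=0$;
- $z$ lies in the span of the top $3\ell$ right singular vectors of $\tilde Z$;
- $y$ is orthogonal to the top $\ell$ right singular vectors of $\tilde B$.

They form a space of dimension at least $8\ell-5\ell-\ell=2\ell$, on which $\|z\|_2=O(r^{5\gamma/2})\|y\|_2$. Its projection $V$ onto the first factor therefore has dimension at least $2\ell$. The lift $J:y\mapsto(y,z)$ has norm $O(r^{5\gamma/2})$. With a fixed rule for choosing singular vectors, $V$ depends only on $(n,[\tilde B,\tilde Z])$.

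For $y\in V$, we have $H_gy=H[B,Z]Jy=-HDJy$. As $H''$ has rank $n$, (9) gives
$$\lambda_{n+h}(H_g|_V)\le\|H'D\|_F\|J\|/\sqrt h=O(r^{-2\gamma}). \tag{10}$$

**Union bound.** Fix $V$ and put $q=n+2h\le\min(M,\dim V)$. Apply (G2) with $d=h$ to $q$ rows of $\sqrt rH_g$, restricted to a $q$-dimensional subspace of $V$. It gives
$$\lambda_{n+h}(H_g|_V)\ge c_1h/\sqrt{qr}\ge c_1r^{-\gamma},$$
except with probability $C\exp(-c_2r^{2-2\gamma})$. With high probability this holds for every $V$ arising from the deterministic set, contradicting (10). □

### A.3 Proof of the Near-Permutation Theorem

*Proof of Theorem 3.2.* Work on the events above, with $C_0=7p$, and fix a competitive pair. Let $\Phi,\Phi_g,W$ have columns $\phi,s,w$, each multiplied by $\sqrt{\kappa r/N}$. Write $\Phi_g=\Gamma^{1/2}U$, where $UU^\top=I$. Then
$$\Phi=B\Phi_g+W,\qquad\|B\Phi_g-BU\|_*\le\|B\|_F\|\Gamma^{1/2}-I\|_F=O(\sqrt r). \tag{11}$$
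For $\lambda_i=\lambda_i(\Phi)$, feasibility and competitiveness give
$$\sum_i\lambda_i^2\le\kappa r,\qquad\sum_i\log\lambda_i\ge\tfrac12\log\det\Gamma\ge-O(r^{2/3}). \tag{12}$$

**Step 1: The measurement budget.** Let $n$ count the singular values of $H$ above $r^{1/2-10\gamma}$. Since $\|H\Phi\|=\|H_g\Phi_g\|=O(1)$, the $n$ smallest $\lambda_i$ are $O(r^{10\gamma-1/2})$. Bounding the others by the arithmetic–geometric mean inequality,
$$-O(r^{2/3})\le2\sum_i\log\lambda_i\le r\log\kappa-n\big((1-20\gamma)\log r-O(1)\big).$$
Therefore
$$n\le(1+o(1))\frac{M_{\rm c}}{1-20\gamma}\le M-2h.$$
This is the step that uses the constant in the threshold.

**Step 2: The residual has small nuclear norm.** Put $m=8(n+h)=o(r)$. By (5) and Lemma 3.1, $W=W'+W''$, where $W''$ is an orthogonal projection of $W$ of rank at most $m$, and $\|W'\|_F^2\le\kappa r^{1-2\gamma}$. Thus $\|W'\|_*=O(h)$. By Weyl's inequality, (7) and (11),
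$$\sum_{i>m}\lambda_i\le\|\Phi-W''\|_*\le r+O(h).$$
Split the $\lambda_i$ into the largest $m$, the smallest $n$, and the rest. Using $\log\lambda\le\lambda-1$ on the rest,
$$\sum_i\log\lambda_i\le\frac m2\log\frac{\kappa r}m-n\Big(\big(\tfrac12-10\gamma\big)\log r-O(1)\Big)+m+n+O(h).$$
The first term is at most $4(n+h)(\gamma\log r+O(1))$. Together with (12), this gives
$$n\big((\tfrac12-14\gamma)\log r-O(1)\big)\le O(h\log r).$$
So $n=O(h)$, and
$$\|W\|_*\le O(h)+\sqrt m\,\|W\|_F=O(\sqrt{hr}). \tag{13}$$
The same bound holds for the matrix $W^\circ$ of the $N_\circ$ shell residuals multiplied by $\sqrt{r/N_\circ}$, because Lemma 3.1 controls each residual individually.

**Step 3: One dominant entry per row.** By (11) and (13), $\|\Phi-BU\|_*$ is negligible. Equations (7) and (12) then show that
$$\sum_i(\lambda_i-1-\log\lambda_i)+\tfrac12\sum_jd_j$$
is negligible. All its terms are nonnegative. Since $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$, Cauchy–Schwarz shows that $\sum_i|\lambda_i-1|$ is negligible.

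Let $A$ retain one entry of largest modulus in each row $j$ of $B^\circ$, in column $\pi(j)$, and be zero elsewhere. By (6),
$$\|B^\circ_j-A_j\|_2^2=\|B_j^\circ\|_2^2-a_j^2\le\rho_j\big(d_j+C\sqrt{\rho_j/r}\big).$$
Hence $\sum_j\|B_j-A_j\|_2$ is negligible, and so is $\|\Phi-AU\|_*$.

The columns of $A$ have disjoint supports, so their Euclidean norms are its singular values. By Mirsky's inequality, $\sum_i\big|\|Ae_i\|_2-1\big|$ is negligible. As $|A|_1=\sum_ja_j\le r$, so is $\sum_i(\|Ae_i\|_1-\|Ae_i\|_2)$.

Every nonzero vector $v$ satisfies $\|v\|_\infty\ge\|v\|_2^2/\|v\|_1\ge2\|v\|_2-\|v\|_1$. Its $\ell_1$ distance to the signed coordinate vector at its largest entry is therefore at most
$$3(\|v\|_1-\|v\|_2)+\big|\|v\|_2-1\big|.$$
Round each nonzero column of $A$ in this way. The chosen coordinates are distinct, so the result extends to some $Q\in\mathrm{SP}(r)$. The displayed bound also holds for zero columns. Thus $|A-Q|_1$ is negligible.

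**Step 4: From Euclidean to entrywise control.** Put $v_j=\|W_j^\circ\|_2$. Rows with $\rho_j=0$ have $v_j=0$ and are omitted when we divide by $\rho_j$. By (4) and Lemma A.1(i), $r\langle|w_j|\rangle_\circ=O(\rho_j)$. Consequently, for all $z$,
$$r\langle(z^\top w)^2\rangle_\circ\le r\Big\langle\|w\|_1\sum_jz_j^2|w_j|\Big\rangle_\circ\le C\sum_j\rho_jz_j^2.$$
So $\operatorname{diag}(\rho)^{-1/2}W^\circ$ has bounded operator norm. Its trace pairing with $W^\circ$ gives $\sum_jv_j^2/\sqrt{\rho_j}\le C\|W^\circ\|_*$. Since $\sum_j\sqrt{\rho_j}\le r$, Cauchy–Schwarz shows that $\sum_jv_j$ is negligible.

Let $f=\phi-As=(B-A)s+w$. If $\pi(j)\notin T$, then $f_j=\phi_j$. These samples contribute at most $d_j$ to $r\langle|f_j|\rangle_\circ$, because
$$a_j\le r\langle|\phi_j|\mathbf 1_{\pi(j)\in T}\rangle_\circ.$$
On the other samples, use Cauchy–Schwarz, Lemma A.1(i), and $r\langle(z^\top s)^2\rangle_\circ\le2p\|z\|_2^2$. This gives
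$$r\langle|f_j|\rangle_\circ\le d_j+C\big(\|B_j-A_j\|_2+v_j\big).$$
The sum over $j$ is negligible. Since $B-A=\mathsf B[f]$, (4) shows that $|B-A|_1$ is negligible. Hence so is $|B-Q|_1$.

**Step 5: The candidate kernel.** For $y\in\ker H_g$, (G1) gives $\|y\|_2=O(r^{-1/2}\log r)\|y\|_1$. The columns of $B-Q$ have $\ell_1$ norm at most $7p$, so
$$\|(B-Q)y\|_1\le\|y\|_2\sqrt{7p\,|B-Q|_1}=O(r^{-c})\|y\|_1.$$
It follows that $\|By\|_1\ge\|y\|_1/2$ and $\|By\|_\infty=O(r^{-c})\|y\|_1$. As $\ker B\subseteq\ker H_g$, the matrix $B$ is invertible, and $\ker H=B\ker H_g$. Decreasing $c$ gives (3). □

### A.4 Proof of the Main Theorem

In parts (a) and (b), retain only the first $\lceil(1+\epsilon)M_{\rm c}\rceil$ rows of $H_g$ and $H$. The pair remains competitive, so (3) and (5) apply.

*Proof of Theorem 3.3(a).* Write $\phi-Qs=(B-Q)s+w$. We have
$$\langle\|(B-Q)s\|_2^2\rangle\le7p\,\langle\|(B-Q)s\|_1\rangle\le14p^2|B-Q|_1/r,$$
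and $\|w\|_2^2\le\|w\|_1\|w\|_\infty=O(r^{-c})$. Since $\langle\|s\|_2^2\rangle\to1/\kappa$, the claim follows after decreasing $c$. For $\mathcal B_{1,+}^r$, removing the signs of $Q$ cannot increase the error, because $\phi$ and $s$ are nonnegative. □

*Proof of Theorem 3.3(b).* Put $\delta=1/(100p)$. Write $B=L+\Delta$, where $L$ retains the entries of modulus at least $\delta$. Let $K_j$ be the support of $L_j$. By (3), $\max_j|K_j|=o(r)$. By (5), the set
$$\Lambda=\{j:K_j\cap T\ne\varnothing\},$$
which contains the support of $Ls$, has at most $6p^2/\delta$ elements. Define
$$\eta=\phi-Ls=\Delta s+w,\qquad t=r\langle\|\eta\|_1\rangle.$$
We show that $t=0$. Below, $o(t)$ means at most $t$ times a quantity tending to zero uniformly.

**The perturbation lies mostly off the support.** Since $\Delta=\mathsf B[\eta]$, (4) gives $|\Delta|_1\le3pt$. Thus $r\langle\|w\|_1\rangle\le t+2p|\Delta|_1=O(t)$, and (3) gives
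$$r\langle\|w\|_\infty\rangle=o(t). \tag{14}$$
The row $\Delta_j$ vanishes on $K_j$, so the pair frequencies in Lemma A.1(i) give
$$r\langle\|(\Delta s)_\Lambda\|_1\rangle\le\sum_j\|\Delta_j\|_1\frac{2p^2|K_j|}r=o(t).$$
With (14) and the bound on $|\Lambda|$, this yields $r\langle\|\eta_\Lambda\|_1\rangle=o(t)$.

**Its cost in the constraint.** Every sample satisfies
$$1\ge\|\phi\|_1\ge\|Ls\|_1+\|\eta\|_1-2\|\eta_\Lambda\|_1.$$
Averaging with the weights of Lemma A.1(iii) gives $\sum_jr\langle\omega|L_js|\rangle\le r-t/3$. Keeping only samples with $|T\cap K_j|=1$,
$$r\langle\omega|L_js|\rangle\ge\|L_j\|_1\big(1-4p^2(|K_j|-1)/r\big).$$
The right side equals $\|L_j\|_2$ when $|K_j|\le1$. It is strictly larger when $|K_j|\ge2$. Indeed, the nonzero entries have modulus in $[\delta,6p]$, so in that case $\|L_j\|_2^2\le\frac{6p}{6p+\delta}\|L_j\|_1^2$. Hence
$$\sum_j\|L_j\|_2\le r-t/3, \tag{15}$$
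with strict inequality if some $|K_j|\ge2$.

**Its gain in the objective.** Define the $N\times N$ matrix
$$\Theta=U^\top\Gamma^{-1/2}U+2(I-U^\top U).$$
The $r$ smallest eigenvalues of $\Theta^2$ are those of $\Gamma^{-1}$. Cauchy–Binet in an eigenbasis of $\Theta$, followed by competitiveness, gives
$$\det(\Phi\Theta^2\Phi^\top)\ge\det(\Phi\Phi^\top)/\det\Gamma\ge1. \tag{16}$$
We have $\Phi\Theta=BU+W\Theta$ and $U\Theta=\Gamma^{-1}\Phi_g$. So row $j$ of $\Phi\Theta$ has squared norm at most $\|L_j\|_2^2+\zeta_j$, where
$$\zeta_j=\|\Delta_j\|_2^2+2\kappa r\langle|(B\Gamma^{-1}s)_jw_j|\rangle+4\kappa r\langle w_j^2\rangle.$$
Since $\|B\Gamma^{-1}s\|_1\le18p$ and $\|w\|_1\le7p$, (14) gives
$$\sum_j\zeta_j\le\delta|\Delta|_1+o(t)\le(0.03+o(1))t.$$
For $u,\zeta\ge0$, we have $\frac12\log(u^2+\zeta)\le u-1+4\zeta$, because $e^{2u-2}(1+8\zeta)\ge u^2+8e^{-2}\zeta$. Hadamard's inequality, (15) and (16) now give
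$$0\le\tfrac12\sum_j\log(\|L_j\|_2^2+\zeta_j)\le\sum_j(\|L_j\|_2-1)+4\sum_j\zeta_j\le-t/6.$$

**Equality.** It follows that $t=0$, so $S=LS_g$ and all $\zeta_j$ vanish. Equality in the last display forces $\|L_j\|_2=1$, and equality in (15) forces $|K_j|=1$. As $S$ has full row rank, $L\in\mathrm{SP}(r)$. For $\mathcal B_{1,+}^r$, nonnegativity makes $L$ a permutation. Finally, $HLS_g=H_gS_g$ gives $H=H_gL^{-1}$, including the rows set aside. □

*Proof of Theorem 3.3(c).* Let $E=\mathbf 1^\perp$ if the model is nonnegative and $\|x\|_1=1$ almost surely. Otherwise let $E=\mathbb R^r$. Then $\operatorname{Cov}(s)\succeq cI/r$ on $E$. In the signed model the covariance is $I/(\kappa r)$. In the nonnegative model its eigenvalues are $(1-O(1/r))/(\kappa r)$ on $\mathbf 1^\perp$ and $\operatorname{Var}(\|x\|_1)/r$ on $\mathbf 1$. By Assumption 3.1, this variance vanishes only if $\|x\|_1=1$ almost surely.

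**The competitor.** Choose $P\in\mathbb R^{M\times r}$ with orthonormal rows in $E$, whose row space contains the projections onto $E$ of the rows of $H_g$. Its columns have norm at most one. After a random rotation on the left, concentration on the sphere lets us assume that all its entries have modulus at most $\alpha=C\sqrt{\log r/M}$.

Partition the sample indices deterministically into $r-M$ classes, each of size at least $N/r$. For a sample in class $j$, set
$$\phi=\Big(\frac\delta{2M}\big(\mathbf 1_M+Ps/\alpha\big),\ (1-\delta)e_j\Big),\qquad\delta=1-\kappa^{-\epsilon/8}.$$
This vector lies in $\mathcal B_{1,+}^r$. The row space of the resulting $S$ contains the constant row and the rows of $PS_g$, hence those of $Y$. So $S$ is feasible.

**Its determinant.** Let $\mu=\mathbb Es$, and let $N_j$ and $\bar s_j$ be the size and sample mean of class $j$. The within-class covariance is
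$$\Sigma=\langle(s-\mu)(s-\mu)^\top\rangle-\sum_j\frac{N_j}N(\bar s_j-\mu)(\bar s_j-\mu)^\top.$$
The first term has expected squared Frobenius distance $O(1/N)$ from $\operatorname{Cov}(s)$. The subtracted sum has expected trace at most $r/N$. Thus $\Sigma\succeq cI/(2r)$ on $E$ with high probability, on an event that does not involve $H_g$.

The last $r-M$ coordinates give a diagonal block of $R_S$ with entries at least $(1-\delta)^2/r$. Its Schur complement is $(\delta/(2M\alpha))^2P\Sigma P^\top$. Therefore
$$\log\det(\kappa rR_S)\ge(r-M)(1-\tfrac\epsilon4)\log\kappa-M\log(CM\log r)\ge\tfrac\epsilon2\,r\log\kappa.$$
Every maximizer $S^\star$ satisfies this bound too. The arithmetic–geometric mean inequality gives $\operatorname{tr}R_{S^\star}\ge\kappa^{\epsilon/2-1}$, whereas $\operatorname{tr}R_{S_g}\to1/\kappa$. Hence
$$\operatorname{err}(S^\star)\ge\|S^\star\|_F/\|S_g\|_F-1\ge\kappa^{\epsilon/4}-1-o(1).\qquad\square$$

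## B PROOF OF THE CUBE PROPOSITION

*Proof of Proposition 4.1.* A sample has $p-1$ free coordinates, and its other coordinates are independent signs times a common value. These $p$ parameters are independent and uniform on $[-1,1]$. So $\mathbb Ess^\top=I/3$ and $\mathbb E\|R_{S_g}-I/3\|_F^2\le r^2/N$. With high probability, $\|R_{S_g}-I/3\|=o(1)$, and a fraction $\theta\ge2^{-p-1}$ of the samples satisfy $\|s\|_\infty\le1/2$. Fix such data and any $H_g$.

Let $d=\dim\ker H_g\ge\epsilon r$ and $K=\ker H_g\cap[-\frac12,\frac12]^r$. By Vaaler (1979), every $d$-dimensional central section of this cube has $d$-volume at least one. The uniform law on $K$ therefore has nonnegative differential entropy. Gaussians maximize entropy at fixed covariance, so the $d$ nonzero eigenvalues of its covariance $\Sigma$ have product at least $(2\pi e)^{-d}$.

Add an independent uniform point of $K$ to each sample with $\|s\|_\infty\le1/2$. The resulting $S$ is feasible, and
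$$\mathbb ER_S=R_{S_g}+\theta\Sigma,\qquad\mathbb E\|R_S-\mathbb ER_S\|_F^2\le r^2/N.$$
Some realization thus satisfies $3R_S\succeq(1-o(1))(I+3\theta\Sigma)$. Minkowski's determinant inequality on $\ker H_g$ gives
$$\det(3R_S)\ge(1-o(1))^r\Big(1+\frac{3\theta}{2\pi e}\Big)^d\ge e^{c'r}$$
for a constant $c'>0$. Every maximizer therefore has $\operatorname{tr}R_{S^\star}\ge e^{c'}r/3$, while $\operatorname{tr}R_{S_g}=(1+o(1))r/3$. Cube automorphisms preserve the Frobenius norm, so $\operatorname{err}(S^\star)\ge e^{c'/2}-1-o(1)$. □
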